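# Sharp Dimension Thresholds for the Agreement of the Variational and Classical Akaike Information Criteria in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Summary

You, Ormerod & Müller (2014) showed that the variational Akaike information criterion (VAIC) of a linear model approaches the Akaike information criterion (AIC) when the dimension is fixed and a prior scale tends to zero. We keep the prior fixed, let the number of covariates $p$ grow with the sample size $n$, and determine when the two criteria select the same model. We assume a well-conditioned design, $p/n$ bounded away from one, and Gaussian errors around an arbitrary mean of bounded average square. For a model with $k$ covariates we expand VAIC − AIC with a uniform error of order $1/n$. The difference vanishes if and only if $k^2/n\to0$. Our main result concerns candidate lists that contain the full model and are closed under intersection. If such a list has at most $W$ pairwise non-nested members, the two criteria select different models with probability at most a constant times $p^{3/2}(\log 2W)^{1/2}/n$. We give matching worst-case lower bounds for orthogonal designs when $p$ exceeds a constant and $p/n$ is small. In that setting the choices agree asymptotically, uniformly in the mean, exactly when $p=o(n^{2/3})$ for nested search, and exactly when $p=o(n^{1/2})$ for all-subsets search.

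*Key words:* Akaike information criterion; anti-concentration; deviance information criterion; diverging dimension; model selection; variational Bayes.

## 1. Introduction

Variational Bayes (VB) replaces a posterior distribution by a tractable approximation. Inserting this approximation into the deviance information criterion of Spiegelhalter *et al.* (2002) gives a cheap score for a model (McGrory & Titterington 2007). You, Ormerod & Müller (2014), henceforth YOM, called this score the VAIC and studied it in linear regression. Their Theorem 1 states that VAIC − AIC tends to zero in probability for one correctly specified model of fixed dimension, as the scale $B$ of the variance prior tends to zero. Their Theorem 2 states that a variational Bayesian information criterion (VBIC) is within $O_p(1)$ of the criterion of Schwarz (1978), the BIC.

Later work has widened the class of models. Wang & Blei (2019) proved variational Bernstein–von Mises theorems. Zhang & Yang (2024) showed, for regular and possibly misspecified parametric models, that the evidence lower bound and the BIC lead asymptotically to the same choice. Li *et al.* (2025) constructed asymptotically unbiased predictive criteria from VB posteriors in misspecified parametric models. For linear regression, Ormerod, You & Müller (2017) studied selection with spike and slab priors, and Mukherjee & Sen (2022) studied the leading-order accuracy of the lower bound in high dimensions. Classical criteria have been compared in growing dimension through their loss or risk (Shibata 1981; Shao 1997; Baraud, Giraud & Huet 2009). To our knowledge, none of this work gives the probability that the VAIC and the AIC choose differently from a growing list.

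That probability is not determined by the difference between the two scores. The AIC choice remains random in large samples, and many models can be nearly tied with it. We therefore have to bound the probability of a near tie, uniformly in the regression function.

We obtain three results, under the assumptions of Section 3.

1. Theorem 1 is a deterministic expansion of VAIC − AIC, uniform over all submodels. It removes the conditions of fixed dimension, correct specification and $B\to0$, and it gives a necessary and sufficient condition for the difference to vanish.
2. Theorem 2 bounds the probability of different choices by $Cp^{3/2}(\log2W)^{1/2}/n$, for Gaussian errors and for lists of width $W$ that contain the full model and are closed under intersection.
3. Theorem 3 shows, using orthogonal designs with $p$ large and $p/n$ small, that this bound has the right order in $n$, $p$ and $W$.

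In particular, for nested search with $n^{1/2}\ll p\ll n^{2/3}$, the two scores of the full model drift infinitely far apart and yet the selected models coincide with probability tending to one.

Our main tool, Proposition 2, bounds the margin by which the AIC winner beats its competitors. It is in the spirit of the isolation lemma of Mulmuley, Vazirani & Vazirani (1987), the winner-gap bounds of Beier & Vöcking (2006) and the stability-radius bounds of Friedlander (2026). Those results concern linear objectives with random coefficients, whereas AIC comparisons involve dependent quadratic forms. Our proof moves each selection region into its own interior by a linear map. The cost of the move is essentially the search degrees of freedom of Tibshirani (2015), which Mikkelsen & Hansen (2018) related to the boundaries of these regions. We bound that cost by the decomposition and peeling used by Cauchois, Ali & Duchi (2021), who built on Tibshirani & Rosset (2019).

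Section 2 describes the VB approximation and Section 3 gives the assumptions. Section 4 contains the theorems. Section 5 applies them to smooth regression functions, and Section 6 concludes. The propositions are proved in the Appendix.

## 2. Variational Bayes estimation for linear regression

Let $y\in\mathbb R^n$ with $n\ge3$, and let $X$ be an $n\times p$ design matrix. A model is a set $m\subseteq\{1,\dots,p\}$. We write $k=|m|$ for its size, $X_m$ for the corresponding columns, and $H_m$ for the orthogonal projection onto their span. Put
$$R_m=\|y-H_my\|^2,\qquad s_m^2=R_m/(n-k).$$
For the full model we write $H$ and $R$.

As in YOM, model $m$ is fitted through
$$y\mid\beta,\sigma^2\sim N(X_m\beta,\sigma^2I),\qquad \beta\sim N(0,\sigma_\beta^2I),\qquad\sigma^2\sim \mathrm{IG}(A,B),$$
where the priors are independent and $A,B,\sigma_\beta^2>0$ are fixed. Let $\theta=(\beta,\sigma^2)$ and $a=A+n/2$. The VB approximation $q(\theta)=q(\beta)q(\sigma^2)$ has factors $N(\mu,\Sigma)$ and $\mathrm{IG}(a,ad)$, where
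$$\Sigma=(d^{-1}X_m^\top X_m+\sigma_\beta^{-2}I)^{-1},\qquad \mu=d^{-1}\Sigma X_m^\top y,\tag{1}$$
$$2ad=2B+\|y-X_m\mu\|^2+\operatorname{tr}(X_m^\top X_m\Sigma).\tag{2}$$
These are equations (2)–(4) of YOM, with $ad$ in place of their $B_{q(\sigma^2)}$. We do not need the solution to be unique. Our results hold for any measurable choice of a solution with $d>0$ in each model.

## 3. Theory for the variational Bayes estimators

Fix $K\ge2$. Each result uses some of the following assumptions.

**A1.** $1\le p\le(1-1/K)n$, and the eigenvalues of $X^\top X/n$ lie in $[1/K,K]$.

**A2.** $\|y\|^2\le Kn$ and $R\ge n/K$.

**A3.** $y\sim N(f,\sigma_0^2I)$, where $\|f\|^2\le Kn$ and $1/K\le\sigma_0^2\le K$.

**A4.** The candidate list $\mathcal M$ contains $\{1,\dots,p\}$, and $m\cap m'\in\mathcal M$ whenever $m,m'\in\mathcal M$.

Unless stated otherwise, positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $K,A,B,\sigma_\beta^2$. We write $\eta=p/n$.

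Assumption A2 is a condition on the observed data. Under A1 and A3, chi-squared tail bounds show that it holds, with a larger $K$, outside an event of probability $Ce^{-cn}$. The mean $f$ need not lie in the column space of $X$. Random designs are covered by conditioning on $X$. In the fixed-dimensional setting of YOM, the law of large numbers gives A1 and A2 for some $K$ with probability tending to one.

Assumption A4 holds for nested lists ending in the full model and for the list of all subsets. It also holds when covariates enter in groups, when some are compulsory, or when interactions require their main effects. The *width* $W$ of $\mathcal M$ is the largest number of its members of which none contains another. A nested list has $W=1$, and always $W\le|\mathcal M|\le2^p$.

The effect of the prior on $\beta$ is described by
$$e_m=\|X_m\mu-H_my\|^2,\qquad \delta_m=k-d^{-1}\operatorname{tr}(X_m^\top X_m\Sigma),\qquad t_m=\frac{s_m^2}{\sigma_\beta^2}\operatorname{tr}\{(X_m^\top X_m)^{-1}\}.$$

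**Proposition 1.** *Under A1 and A2, for every model $m$,*
$$d=\frac{2B+R_m+e_m}{n-k+2A+\delta_m}.\tag{3}$$
*Moreover, $d$ and $s_m^2$ lie in $[c,C]$, we have $0\le t_m,\delta_m\le Ck/n$, and*
$$e_m=O(n^{-1}),\qquad d=s_m^2+O(n^{-1}),\qquad\delta_m=t_m+O(n^{-1}).$$

## 4. Variational information criteria

Let $D(\theta)=-2\log p(y\mid\theta)$ and $\bar D=\mathbb E_qD(\theta)$. The criterion of YOM is
$$\mathrm{VAIC}=\bar D+P_D^*,\qquad P_D^*=\bar D-D(\mathbb E_q\theta),$$
and that of Akaike (1973) is
$$\mathrm{AIC}=n\log(2\pi R_m/n)+n+2(k+1).$$

### 4.1. Variational Akaike information criterion

Define $g(k)=-n\log(1-k/n)-k$ and
$$h_m=\frac{2k}{n-k}\Big(\frac B{s_m^2}-A\Big)-\frac{2k}n-\frac{2n-k}{n-k}\,t_m .$$
Under A1 and A2 we have $k^2/(2n)\le g(k)\le Ck^2/n$ and $h_m=O(k/n)$.

**Theorem 1.** *Under A1 and A2, uniformly over all models $m$,*
$$P_D^*=k+1-2k/n-t_m+O(n^{-1}),\tag{4}$$
$$\mathrm{VAIC}(m)-\mathrm{AIC}(m)=g(k)+h_m+O(n^{-1}).\tag{5}$$
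*Hence, along any sequence satisfying A1 and A2 with $n\to\infty$, we have $\mathrm{VAIC}-\mathrm{AIC}\to0$ if and only if $k^2/n\to0$. Also $P_D^*-(k+1)\to0$ if and only if $k/n\to0$.*

*Proof.* Let $\psi$ be the digamma function. Then $\mathbb E_q\sigma^{-2}=1/d$, $\mathbb E_q\log\sigma^2=\log(ad)-\psi(a)$ and $\mathbb E_q\sigma^2=ad/(a-1)$. Using (2),
$$\bar D=n\log(2\pi d)+n\{\log a-\psi(a)\}+2a-2B/d,$$
$$D(\mathbb E_q\theta)=n\log(2\pi d)-n\log(1-1/a)+(1-1/a)(2a-2B/d-k+\delta_m).$$
We have $n\{\log a-\psi(a)\}=1+O(n^{-1})$ and $n\log(1-1/a)=-2+O(n^{-1})$. Subtracting the two displays gives $P_D^*=k+1-\delta_m-k/a+O(n^{-1})$, and Proposition 1 gives (4).

Next, (3) yields
$$\begin{aligned}n\log\frac d{s_m^2}&=n\log\Big(1+\frac{2B+e_m}{R_m}\Big)-n\log\Big(1+\frac{2A+\delta_m}{n-k}\Big)\\&=\frac n{n-k}\Big(\frac{2B}{s_m^2}-2A-t_m\Big)+O(n^{-1}).\end{aligned}\tag{6}$$
Therefore
$$\bar D=n\log(2\pi s_m^2)+n+1+\frac{2k}{n-k}\Big(\frac B{s_m^2}-A\Big)-\frac{nt_m}{n-k}+O(n^{-1}).\tag{7}$$
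Since $n\log(2\pi s_m^2)+n=\mathrm{AIC}+g(k)-k-2$, adding (4) and (7) proves (5).

The right side of (5) is $O\{(k^2+1)/n\}$, and it is at least $k^2/(4n)$ once $k$ exceeds a constant. This proves the first equivalence. The second follows from (4) and $0\le t_m\le Ck/n$. ∎

For fixed $k$ this gives Theorem 1 of YOM for every $B>0$, with rate $O_p(n^{-1})$. We have not used their Proposition 2(b), which asserts that $n\log\{R_m/(2ad)\}\to0$. By (6), that quantity equals $-k-2B/s_m^2+o(1)$ for fixed $k$. The conclusion of their theorem is unaffected.

### 4.2. The selected model

Let $\hat m_A$ and $\hat m_V$ minimise the AIC and the VAIC over $\mathcal M$, with ties broken by a fixed ordering. The next proposition concerns the AIC alone.

**Proposition 2.** *Assume A1, A3, A4 and $p\le n/(4K)$. For every $\xi\ge1/n$, with probability at least $1-C\xi(p\log2W)^{1/2}$,*
$$\mathrm{AIC}(m')-\mathrm{AIC}(\hat m_A)\ge\xi\max\big\{1,\big||m'|-|\hat m_A|\big|\big\}\quad\text{for all }m'\in\mathcal M\setminus\{\hat m_A\}.\tag{8}$$

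**Theorem 2.** *Under A1, A3 and A4, the VAIC and the AIC have the same unique minimiser over $\mathcal M$ outside an event of probability at most $Cp^{3/2}(\log2W)^{1/2}/n$. In particular,*
$$\Pr(\hat m_V\ne\hat m_A)\le C\,\frac{p^{3/2}(\log2W)^{1/2}}{n}.\tag{9}$$
*The bound is $O(p^{3/2}/n)$ for nested lists and $O(p^2/n)$ for every list satisfying A4.*

*Proof.* The claim is trivial if $p>n/(4K)$, so assume otherwise. Write $\Delta_m=\mathrm{VAIC}(m)-\mathrm{AIC}(m)$. On $[0,p]$ we have $0\le g'(k)=k/(n-k)\le2\eta$. By Theorem 1, outside an event of probability $Ce^{-cn}$,
$$|\Delta_m-\Delta_{m'}|\le C_1\eta\max\big\{1,\big||m|-|m'|\big|\big\}\quad\text{for all }m,m',$$
for a constant $C_1\ge1$. Apply Proposition 2 with $\xi=2C_1\eta$. When both statements hold, $\hat m_A$ is the unique minimiser of both criteria. The term $Ce^{-cn}$ is absorbed in the bound. ∎

The same proof applies to any criterion whose difference from the AIC satisfies the last display. One example is the corrected AIC of Hurvich & Tsai (1989).

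### 4.3. Sharpness

Suppose now that $X^\top X=nI$, and put $z=X^\top y/\sqrt n$. Then $R_m=R+\sum_{j\notin m}z_j^2$. Let $\epsilon_0=1/600$, and for an integer $b\ge1$ define the interval
$$I_b=\Big(\frac{bR}n\big(2+\tfrac\eta{16}\big),\ \frac{bR}n\big(2+\tfrac\eta8\big)\Big).$$

**Proposition 3.** *There is a constant $p_0$, depending only on $A,B,\sigma_\beta^2$, with the following property. Suppose that $X^\top X=nI$, $p_0\le p\le n/10$, $\|y\|^2\le5n$ and $0.8n\le R\le1.2n$. Let $m$ minimise the AIC over a list containing the full model.*

*(a) We have $R_m-R\le3(p-|m|)$.*

*(b) Suppose that $p-|m|\le2\epsilon_0p$. Let $J$ be a set of $b$ covariates, $1\le b\le\epsilon_0p$, such that $m\setminus J$ and $m\cup J$ are both in the list and one of them equals $m$. If $\sum_{j\in J}z_j^2\in I_b$, then $m$ does not minimise the VAIC over the list.*

Let $m_k=\{1,\dots,k\}$ with $m_0=\emptyset$. For $\sigma_0=1$, define
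$$\pi(\mathcal M)=\sup\{\Pr(\hat m_V\neq\hat m_A):\ f=Hf,\ \|f\|^2\le n\}.$$

**Theorem 3.** *There are positive constants $c,c_0,p_1$, depending only on $A,B,\sigma_\beta^2$, such that the following hold whenever $X^\top X=nI$ and $p_1\le p\le c_0n$.*

*(a) For $\mathcal M=\{m_0,\dots,m_p\}$, $\ \pi(\mathcal M)\ge c\min(1,p^{3/2}/n)$.*

*(b) For the list of all subsets, $\ \pi(\mathcal M)\ge c\min(1,p^2/n)$.*

*(c) For each integer $1\le W\le2^p$, some list satisfying A4 and of width at most $W$ has*
$$\pi(\mathcal M)\ge c\min\{1,\ p^{3/2}(\log2W)^{1/2}/n\}.$$

*Proof.* The $z_j$ are independent normal variables of unit variance, and they are independent of $R\sim\chi^2_{n-p}$. We specify $f$ through their means, whose squares sum to $\|f\|^2$. We take $c_0\le1/10$ small and $p_1$ large. The event $\|y\|^2>5n$ has probability at most $e^{-cn}$, which is negligible beside each claimed bound, so we discard it at the end.

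A random walk with negative drift stays below its starting point with positive probability. Hence, for independent standard normal $Z_i$,
$$\kappa=\Pr\Big(\sum_{i\le r}Z_i^2\le3r/2\ \text{ for all }r\ge1\Big)>0.$$
Put $C_2=2/\sqrt\kappa$ and $\mathcal E=\{|R-(n-p)|\le C_2\sqrt n\}$. Chebyshev's inequality gives $\Pr(\mathcal E^c)\le\kappa/2$. On $\mathcal E$ we have $0.8n\le R\le1.2n$.

A *block* is a set $J$ of $b\le\min(\epsilon_0p,\eta^{-2})$ consecutive covariates, in which the last $z_j$ has mean $\sqrt b$ and the others have mean zero. Let $U_r$ be the sum of the first $r$ squares $z_j^2$ in the block. Call the block *critical* if
$$U_r\le3r/2\ \ (r\le b-1),\qquad|U_{b-1}-(b-1)|\le C_2\sqrt b,\qquad U_b\in I_b.$$
The first two conditions hold with probability at least $\kappa/2$.

Suppose that they and $\mathcal E$ hold. The interval $I_b-U_{b-1}$ then lies in $(0,\infty)$ and has length at least $b\eta/20$. It lies within $C\sqrt b$ of $b$, because $b\eta\le\sqrt b$ and $b\le n$. Let $\phi$ be the standard normal density. At a point $x$ of this interval, the density of the last square is at least $\phi(\sqrt x-\sqrt b)/(2\sqrt x)\ge c/\sqrt b$. So, given $R$ in $\mathcal E$, a block is critical with probability at least $c\eta\sqrt b$. Disjoint blocks are conditionally independent. Thus, for $L$ disjoint blocks of size $b$,
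$$\Pr(\text{some block is critical}\mid R)\ge c\min(1,L\eta\sqrt b)\quad\text{on }\mathcal E.\tag{10}$$

(a) Let the last $b=\min(\lfloor\epsilon_0p\rfloor,\lfloor\eta^{-2}\rfloor)$ covariates form a block. Give $z_{p-b}$ mean $2\sqrt p$, and give the earlier variables mean zero. Then $\|f\|^2\le5p\le n$.

Suppose that $\mathcal E$ holds, the block is critical and $z_{p-b}\ge2\sqrt p$. The last event has probability $1/2$ and is independent of the other two. Proposition 3(a) shows that $\hat m_A$ contains covariate $p-b$. For $1\le r\le b-1$,
$$\mathrm{AIC}(m_{p-b})-\mathrm{AIC}(m_{p-b+r})\le nU_r/R-2r<0.\tag{11}$$
Hence $\hat m_A$ is $m_{p-b}$ or $m_p$, and Proposition 3(b) gives $\hat m_V\ne\hat m_A$. Now use (10) with $L=1$, noting that $\eta\sqrt b\ge c\min(1,p^{3/2}/n)$.

(b) Use $L=\lfloor\epsilon_0p\rfloor$ blocks of size one. Give every other $z_j$ mean $\Theta$, where the constant $\Theta\ge1$ satisfies $\Pr(|\Theta+Z_1|\le2)\le\epsilon_0/2$. For $c_0\le\Theta^{-2}$ we have $\|f\|^2\le n$.

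By Markov's inequality, with probability at least $1/2$ no more than $\epsilon_0p$ of these other variables satisfy $z_j^2\le4$. This event is independent of $R$ and of the blocks. On $\mathcal E$, Proposition 3(a) gives $R_{\hat m_A}\le2n$. Adding an omitted covariate with $z_j^2>4$ would therefore lower the AIC, so $\hat m_A$ omits at most $2\epsilon_0p$ covariates. Proposition 3(b) applies to any critical block, and (10) gives the claim.

(c) Take
$$L=\min(\lfloor\log_22W\rfloor,\lfloor\epsilon_0p\rfloor),\qquad b=\min(\lfloor\epsilon_0p/L\rfloor,\lfloor\eta^{-2}\rfloor).$$
Use $L$ disjoint blocks of size $b$, and give all other variables mean zero. Let $\mathcal M$ consist of the models obtained by deleting any collection of blocks from the full model. This list satisfies A4 and has width at most $2^{L-1}\le W$. Each member omits at most $\epsilon_0p$ covariates, so Proposition 3(b) applies to any critical block. Finally, $L\ge c\log2W$ and $L\eta\sqrt b\ge c\min\{1,\eta(pL)^{1/2}\}$, so (10) completes the proof. ∎

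For orthogonal designs with $p\le c_0n$, Theorems 2 and 3 together show that $\pi(\mathcal M)\to0$ if and only if $p=o(n^{2/3})$ for the nested list. For all subsets the condition is $p=o(n^{1/2})$.

### 4.4. Variational Bayesian information criterion

The second criterion of YOM can be written as $\mathrm{VBIC}=\bar D+2\mathbb E_q\log q(\theta)$. It is compared with $\mathrm{BIC}=\mathrm{AIC}+(k+1)(\log n-2)$. The following expansion identifies the $O_p(1)$ term in their Theorem 2 and allows $k$ to grow. For related constants in parametric models, see Zhang & Yang (2024).

**Theorem 4.** *Under A1 and A2, uniformly over all models $m$,*
$$\begin{aligned}\mathrm{VBIC}-\mathrm{BIC}={}&g(k)+\log\det(X_m^\top X_m/n)-(k+2)\log s_m^2\\&-(k+1)\log(2\pi)-\log2+O\{(k+1)/n\}.\end{aligned}$$

*Proof.* By (1) and Proposition 1,
$$-2\mathbb E_q\log q(\beta)=k\log(2\pi e)+k\log s_m^2-\log\det(X_m^\top X_m)+O(k/n).$$
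The entropy of $\mathrm{IG}(a,ad)$ is $a+\log(ad)+\log\Gamma(a)-(1+a)\psi(a)$. Stirling's formula then gives
$$-2\mathbb E_q\log q(\sigma^2)=2\log s_m^2-\log(n/2)+\log(2\pi e)+O(n^{-1}).$$
By (7), $\bar D=\mathrm{BIC}-(k+1)\log n+g(k)+k+1+O\{(k+1)/n\}$. Subtracting the two displays from this expression proves the result. ∎

## 5. Example

For a smooth regression function, a nested list may be much longer than $n^{2/3}$ without harming the agreement. Fix $\nu,M>0$, and consider means satisfying
$$\|(H-H_{m_j})f\|^2\le Mnj^{-2\nu},\qquad1\le j\le p.\tag{12}$$
This is the usual approximation condition for a series expansion of smoothness $\nu$. In this section constants may also depend on $\nu$ and $M$.

**Corollary 1.** *Let $\mathcal M=\{m_0,\dots,m_p\}$ with $p\le n/10$, and put $\tau_n=\min\{1,n^{-(4\nu-1)/(4\nu+2)}\}$. Under A1, A3 and (12),*
$$\Pr(\hat m_V\ne\hat m_A)\le C\tau_n .$$
*If $X^\top X=nI$, $\sigma_0=1$, $p\ge n^{1/(2\nu+1)}$ and $n$ is large, then some $f$ satisfying A3 and (12) has $\Pr(\hat m_V\ne\hat m_A)\ge c\tau_n$. In that setting, the choices agree asymptotically and uniformly over the class if and only if $\nu>1/4$.*

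*Proof.* We may assume that $n$ is large. Take $r=\lceil C_3n^{1/(2\nu+1)}\rceil$, with $C_3$ so large that $Mnr^{-2\nu}\le\sigma_0^2r/100$. If $p\le2r$, Theorem 2 gives the upper bound.

Otherwise, outside an event of probability $Ce^{-cr}$, Theorem 1 applies, $R\ge0.8n\sigma_0^2$, and
$$\|(H_{m_k}-H_{m_r})(y-f)\|^2\le1.21\,\sigma_0^2(k-r)\qquad(2r\le k\le p).$$
For these $k$, (12) gives $R_{m_r}-R_{m_k}\le1.44\,\sigma_0^2(k-r)$. Hence $\mathrm{AIC}(m_k)-\mathrm{AIC}(m_r)\ge0.2(k-r)$. Since $g$ is increasing, (5) gives
$$\mathrm{VAIC}(m_k)-\mathrm{VAIC}(m_r)\ge(0.2-C/n)(k-r)>0.$$
Both choices therefore lie in $\{m_0,\dots,m_{2r}\}$. Theorem 2, applied to the first $2r$ columns, bounds the probability of disagreement by $Cr^{3/2}/n+Ce^{-cr}$. This proves the upper bound.

For the lower bound, apply the construction in Theorem 3(a) to the first $r=\lfloor c_3n^{1/(2\nu+1)}\rfloor$ columns. Its mean lies in their span and has $\|f\|^2\le5r$, so (12) holds when $c_3$ is small. In that proof $R_{m_r}$ now plays the role of $R$. Intersect the event $\mathcal E$ with
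$$\{R\ge0.8n\}\cap\Big\{\sum_{j=r+1}^kz_j^2\le3(k-r)/2\ \text{ for }r<k\le p\Big\}.$$
The intersection is independent of $z_1,\dots,z_r$ and has probability at least $\kappa/2-o(1)$. On it, the calculation in (11) shows that the AIC prefers $m_r$ to every larger model. Thus $\hat m_A$ lies in the shorter list. With probability at least $c\min(1,r^{3/2}/n)$ it fails to minimise the VAIC over that list, and hence over $\mathcal M$. ∎

## 6. Conclusions

For well-conditioned designs and a fixed prior, the VAIC is the AIC plus the extra penalty $g(k)$, up to a term of order $(k+1)/n$. With Gaussian errors and a list satisfying A4, the two criteria select the same model with probability tending to one whenever $p^3\log2W=o(n^2)$. Any property that the AIC choice has with probability tending to one then holds for the VAIC choice as well. Theorem 3 shows that this growth condition cannot be weakened in general.

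Theorems 1 and 4 need no distributional assumption, whereas our proof of Theorem 2 uses normality. We have not treated ill-conditioned designs or $p\ge n$, and we have not optimised the constants.

## Appendix: Proofs

**Proof of Proposition 1.** Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $X_m^\top X_m$. By interlacing they are at least $n/K$. Let $u_i$ be the corresponding left singular vectors of $X_m$, and put $\alpha=d/\sigma_\beta^2$. From (1),
$$e_m=\sum_i\Big(\frac\alpha{\lambda_i+\alpha}\Big)^2(u_i^\top y)^2\le\|y\|^2,\qquad\delta_m=\sum_i\frac\alpha{\lambda_i+\alpha}\in[0,k].$$
Since $\|y-X_m\mu\|^2=R_m+e_m$, equation (2) rearranges to (3).

Assumptions A1 and A2 now place $d$ and $s_m^2$ in $[c,C]$. Thus $\alpha\le C$, which gives $e_m\le C/n$ and $\delta_m\le Ck/n$. Clearly $0\le t_m\le Ck/n$ as well. By (3),
$$d-s_m^2=\frac{2B+e_m-s_m^2(2A+\delta_m)}{n-k+2A+\delta_m}=O(n^{-1}).$$
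Each term of $\delta_m$ therefore equals $s_m^2/(\sigma_\beta^2\lambda_i)+O(n^{-2})$. Summing over $i$ completes the proof. ∎

**Proof of Proposition 2.** Differences of AIC values are unchanged when $y$ is rescaled, so we take $\sigma_0=1$. Outside an event of probability $Ce^{-cn}$ we have $n/2\le R\le Cn$. This exceptional probability is absorbed in the bound because $\xi\ge1/n$. We condition on such a value of $R$.

Let $V$ be the column space of $X$. The vector $Hy$ is independent of $R$ and is Gaussian on $V$, with mean $f_X=Hf$ and identity covariance. Write $N_m=H-H_m$. For $x\in V$, let $R_m(x)=R+\|N_mx\|^2$, and let $\hat m(x)$ be the minimiser over $\mathcal M$ of $R_m(x)e^{2|m|/n}$. Then $\hat m_A=\hat m(Hy)$. Put $\ell=\log2W$.

*Step 1: geometry of two models.* Fix $m\ne m'$, and write $H'=H_{m'}$ and $Q=H_m-H'$. Let $u=X_m\beta$. By A1,
$$\|(I-H')u\|^2\ge\frac nK\|\beta_{m\setminus m'}\|^2\ge K^{-2}\|X_{m\setminus m'}\beta_{m\setminus m'}\|^2\ge K^{-2}\|(I-H_{m\cap m'})u\|^2.\tag{13}$$

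Suppose that $Qx=\lambda x$ with $\lambda>0$ and $x\neq0$, and put $u=H_mx$. Then $u\ne0$, because $x^\top Qx>0$. Also $H_{m\cap m'}u=H_{m\cap m'}x=0$, because $x$ is orthogonal to the kernel of $Q$. Applying $I-H'$ and $H_m$ to the eigenvalue equation gives
$$(I-H')u=\lambda(I-H')x,\qquad H_m(I-H')x=\lambda u.$$
Hence $\|(I-H')u\|^2=\lambda^2\|u\|^2$, and (13) gives $\lambda\ge1/K$. Exchanging $m$ and $m'$ deals with negative eigenvalues. Consequently,
$$|x^\top Qx|\le K\|Qx\|^2\quad\text{for all }x.\tag{14}$$

*Step 2: a map that increases every margin.* Let $0<\gamma\le1/2$ and $\rho=1-\gamma$. For $x\in V$, put $m=\hat m(x)$, $u=H_mx$ and $v=N_mx$, and define
$$x^\circ=\rho^{-1/2}u+\rho^{1/2}v.$$
Comparing $m$ with the full model gives $R_m(x)\le e^{2\eta}R$. Therefore
$$\|v\|^2\le2\eta R_m(x)\le Cp.\tag{15}$$

Fix $m'\in\mathcal M\setminus\{m\}$. Let $k$ and $k'$ be the sizes of $m$ and $m'$, and put $j=\max(1,|k-k'|)$ and $\omega=e^{2(k-k')/n}-1$. For $w\in V$, define
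$$G(w)=R_{m'}(w)-(1+\omega)R_m(w)=w^\top Qw-\omega R_m(w).$$
Then $G(x)\ge0$. Put $T=G(x)+\|Qx\|^2$. By (14),
$$|\omega|R_m(x)\le G(x)+K\|Qx\|^2\le KT.\tag{16}$$

We claim that $T\ge j/K^2$. If $k\ne k'$, this follows from (16), since $|\omega|\ge|k-k'|/n$, $R_m(x)\ge n/2$ and $K\ge2$. For the other case we use the identities
$$\|Qx\|^2=\|(I-H')u\|^2+\|H'v\|^2,$$
$$x^\top Qx=\|(I-H')u\|^2-\|H'v\|^2-2u^\top H'v.\tag{17}$$
If $k=k'$, then $m\cap m'$ is a proper subset of $m$, and it belongs to $\mathcal M$ by A4. The optimality of $m$ and (13) give
$$K^2T\ge R_{m\cap m'}(x)-R_m(x)\ge(e^{2/n}-1)R_m(x)\ge1.$$
This proves the claim.

Passing from $x$ to $x^\circ$ leaves the cross term in (17) unchanged and lowers $R_m$ by $\gamma\|v\|^2$. Hence
$$G(x^\circ)-G(x)=\frac\gamma\rho\|(I-H')u\|^2+\gamma\|H'v\|^2+\gamma\omega\|v\|^2\ge\gamma\big(\|Qx\|^2-|\omega|\,\|v\|^2\big).$$
By (15), (16) and $\eta\le1/(4K)$, we have $|\omega|\,\|v\|^2\le T/2$. It follows that $G(x^\circ)\ge\gamma T/2\ge\gamma j/(2K^2)$. Since $(1+\omega)R_m(x^\circ)\le Cn$ and $\gamma j\le n$, at the point $x^\circ$ we obtain
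$$\mathrm{AIC}(m')-\mathrm{AIC}(m)=n\log\Big\{1+\frac{G(x^\circ)}{(1+\omega)R_m(x^\circ)}\Big\}\ge c_1\gamma j\tag{18}$$
for a constant $c_1>0$.

Choose $\gamma=\xi/c_1$. We may assume that $\gamma\sqrt p\le1/2$, since otherwise the proposition is trivial. Let $\mathcal S\subset V$ be the set on which (8) holds. By (18), $x^\circ\in\mathcal S$ and $\hat m(x^\circ)=\hat m(x)$ for every $x\in V$.

*Step 3: change of variables.* The sets $\mathcal C_m=\{w\in V:\hat m(\rho^{1/2}w)=m\}$ partition $V$. The linear map $\Phi_m=H_m+\rho N_m$ on $V$ has determinant $\rho^{p-|m|}$, and $\Phi_mw=(\rho^{1/2}w)^\circ$ for $w\in\mathcal C_m$. By Step 2, the sets $\Phi_m\mathcal C_m$ are disjoint subsets of $\mathcal S$.

Let $\zeta$ be standard Gaussian on $V$, with density $\phi_V$. Put $w=f_X+\zeta$, $\tilde m=\hat m(\rho^{1/2}w)$ and $\tilde v=N_{\tilde m}w$. Then $\Phi_{\tilde m}w-f_X=\zeta-\gamma\tilde v$, and so
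$$\begin{aligned}\Pr(Hy\in\mathcal S\mid R)&\ge\sum_{m\in\mathcal M}\int_{\mathcal C_m}\rho^{p-|m|}\phi_V(\Phi_mx-f_X)\,dx\\&=\mathbb E\exp\big\{(p-|\tilde m|)\log\rho+\gamma\zeta^\top\tilde v-\gamma^2\|\tilde v\|^2/2\big\}.\end{aligned}$$
Applying (15) at $\rho^{1/2}w$ gives $\|\tilde v\|^2\le Cp$. Using $e^t\ge1+t$ and $-\log\rho\le\gamma+\gamma^2$, we conclude that
$$\Pr(Hy\notin\mathcal S\mid R)\le\gamma\,\mathbb E\big(p-|\tilde m|-\zeta^\top\tilde v\big)+C\gamma^2p.\tag{19}$$

*Step 4: the expectation in (19).* Write
$$p-|\tilde m|-\zeta^\top\tilde v=\big(p-|\tilde m|-\|N_{\tilde m}\zeta\|^2\big)-\zeta^\top N_{\tilde m}f_X.\tag{20}$$
By the theorem of Dilworth (1950), a finite partially ordered set of width $W$ is a union of $W$ chains. Order each chain in $\mathcal M$ by decreasing model size, so that the ranges of the projections $N_m$ increase.

Along a chain, $p-|m|-\|N_m\zeta\|^2$ runs through partial sums of at most $p$ independent copies of $1-Z^2$, where $Z$ is standard normal. For $\lambda\ge0$,
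$$\mathbb Ee^{\lambda(1-Z^2)}=e^\lambda(1+2\lambda)^{-1/2}\le e^{\lambda^2}.$$
Doob's inequality and a union bound show that the maximum over $\mathcal M$ exceeds $t>0$ with probability at most $We^{-t^2/(4p)}$. The first term in (20) therefore has expectation at most $C(p\ell)^{1/2}$.

For the second term, define
$$Y(r)=\max\{-\zeta^\top N_mf_X:\ m\in\mathcal M,\ \|N_mf_X\|^2\le r\}.$$
This is non-negative because $\mathcal M$ contains the full model. Along a chain, $-\zeta^\top N_mf_X$ has independent centred Gaussian increments and variance $\|N_mf_X\|^2$. The same argument gives $\Pr\{Y(r)>t\}\le We^{-t^2/(2r)}$, and hence $\mathbb EY(r)^2\le Cr\ell$.

On the event $ip\le\|\zeta\|^2<(i+1)p$,
$$\|N_{\tilde m}f_X\|^2\le2\|\tilde v\|^2+2\|\zeta\|^2\le C(i+1)p.$$
This event has probability at most $\sqrt2e^{-i/4}$, because $\mathbb E\exp\{\|\zeta\|^2/(4p)\}\le\sqrt2$ by Jensen's inequality. The Cauchy–Schwarz inequality now gives
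$$\mathbb E(-\zeta^\top N_{\tilde m}f_X)\le C\sum_{i\ge0}\{(i+1)p\ell\}^{1/2}e^{-i/8}\le C(p\ell)^{1/2}.$$

Thus the right side of (19) is at most $C\gamma(p\ell)^{1/2}+C\gamma^2p$. Since $\gamma\sqrt p\le1/2$, this is at most $C\xi(p\ell)^{1/2}$. Integrating over $R$ completes the proof. ∎

**Proof of Proposition 3.** Put $k=|m|$. Comparison with the full model gives
$$R_m-R\le R\{e^{2(p-k)/n}-1\}\le3(p-k),$$
where we used $R\le1.2n$ and $2(p-k)/n\le0.2$. This is (a).

For (b), write $m^-=m\setminus J$, $m^+=m\cup J$ and $S=\sum_{j\in J}z_j^2$. Then $S\le3b$, and by (a),
$$R\le R_{m^+}\le R_{m^-}\le R_m+S\le R+9\epsilon_0p\le R(1+\eta/32).$$
The quantity $\log(R_{m^-}/R_{m^+})$ lies between $S/R_{m^-}$ and $S/R_{m^+}$. Since $S\in I_b$, it follows that
$$0<\mathrm{AIC}(m^-)-\mathrm{AIC}(m^+)<b\eta/8.\tag{21}$$
In particular, $m=m^+$.

Theorem 1 applies with $K=5$. For an orthogonal design $t_m=s_m^2k/(n\sigma_\beta^2)$, so $h_m$ is a Lipschitz function of $(k/n,s_m^2)$ on the relevant compact set. Both arguments change by $O(b/n)$ between $m^-$ and $m^+$. Also,
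$$g(k)-g(k-b)\ge b(k-b)/n\ge b\eta/2.$$
With $\Delta_m=\mathrm{VAIC}(m)-\mathrm{AIC}(m)$, equation (5) therefore gives
$$\Delta_{m^+}-\Delta_{m^-}\ge b\eta/2-Cb/n\ge b\eta/4$$
once $p\ge p_0=4C$. Together with (21), this yields $\mathrm{VAIC}(m^-)<\mathrm{VAIC}(m^+)$. ∎
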